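\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bM}{\mathbf{M}}

\title{The Jacobian matroid of almost every stationary VAR(1) model is uniform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary covariance of a VAR(1) process with uncorrelated errors of equal variance, whose interaction matrix is supported on a reflexive directed graph. Liu used the Jacobian matroid of this model to separate graphs with different maximal classes, and found its rank when there are no reciprocal edges. We show that for almost all graphs the matroid contains nothing but its rank. Put $N=n(n+1)/2$. For a proportion $1-o(1)$ of the reflexive graphs on $n$ nodes, reciprocal edges allowed, the Jacobian matroid is uniform of rank $\min\{E+1,N\}$, where $E$ is the number of edges. Liu's dimension formula therefore extends to almost all graphs, and on these graphs no criterion based on the matroid can do better than compare dimensions. The models themselves do differ. For fixed $\alpha>0$, two independent random graphs with $N-\lfloor\alpha n\rfloor$ edges have the same matroid and are generically identifiable from each other, with probability tending to one. At least $(4/3-o(1))^N$ pairwise identifiable models share a single matroid. These results are asymptotic and concern dense graphs.
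\end{abstract}

\section{Introduction}

\paragraph{VAR(1) model.}
Let $G$ be a directed graph on $[n]$ that is \emph{reflexive}, meaning that it contains every loop. Consider the process $X_t=\Lambda^\top X_{t-1}+\epsilon_t$, where $\Lambda_{ij}=0$ unless $i\to j$, and the errors are i.i.d.\ and centered with covariance $\omega\,\Id$. When $\Lambda$ has spectral radius below one, the stationary covariance is the unique solution of
\begin{equation}\label{eq:lyap}
\Sigma=\Lambda^\top\Sigma\Lambda+\omega\,\Id .
\end{equation}
The model $\bM_G$ is the set of these solutions as $\Lambda$ and $\omega>0$ vary. Its \emph{Jacobian matroid} $\cJ(\bM_G)$ records which sets of entries of $\Sigma$ are algebraically independent on $\bM_G$.

\paragraph{Problem statement.}
Liu \cite{liu} extracts two pieces of information from this matroid. The zero columns of the Jacobian encode the \emph{maximal classes} of $G$, which are the sets of descendants of its source components. The rank is the dimension of the model. If $G$ has $E_G$ edges and no reciprocal pair, this dimension is the minimum of $E_G+1$ and the number of nonzero columns \cite[Theorem~5]{liu}. A matroid can hold much more than its zero columns and its rank. We ask how much more $\cJ(\bM_G)$ holds for a typical graph.

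\paragraph{Motivation.}
The summary table of \cite{liu} lists two undecided cases. One consists of graphs with reciprocal edges, whose dimension is unknown. The other consists of pairs with equal dimensions and equal maximal classes. Almost every directed graph has reciprocal edges and is strongly connected, so it has the single maximal class $[n]$. One would therefore hope to compute the rank in the first case and to use finer features of the matroid in the second. For almost all graphs, we carry out the first task and prove that the second is impossible.

\paragraph{Related work.}
The matroid criterion for identifiability is due to Hollering and Sullivant \cite{hs}. They point out that different models can share a matroid, and give a phylogenetic example \cite[Example~5.11]{hs}. Drton, Hollering and Wu \cite{dhw} apply the criterion to the precision matrices of homoscedastic structural equation models. There it is powerful: among non-complete graphs without reciprocal edges, the matroid determines all out-degrees \cite[Theorem~4.5]{dhw}. We know of no earlier result showing that the criterion fails for almost all members of a class of graphical models.

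For the model \eqref{eq:lyap}, parameter counting goes back to Young, Yeung and Raftery \cite{yyr}. Recke et al.\ \cite{recke} prove local parameter identifiability for reflexive graphs without isolated nodes, but they use higher cumulants of non-Gaussian errors. In continuous time, Dettling et al.\ \cite{dettling} prove parameter identifiability for graphs without reciprocal edges. They also introduce the rank condition on which our Definition~\ref{def:sat} is modeled. Garcez Vicente and Salehkaleybar \cite{gvs} treat certain graphs whose reciprocal pairs are disjoint, and Am\'endola et al.\ \cite{abhm} classify the acyclic continuous models up to equivalence. A typical graph has about $n^2/8$ reciprocal pairs and is covered by none of these covariance results.

Our proofs use an incidence count in the style of Kleiman \cite{kleiman}, the geometric rank of Kopparty, Moshkovitz and Zuiddam \cite{kmz}, and the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{rbg}.

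\paragraph{Our contribution.}
Write $N=n(n+1)/2$.
\begin{enumerate}
\item \textbf{The matroid of almost every model.} For almost every reflexive graph, \emph{any} $\min\{E_G+1,N\}$ entries of $\Sigma$ are algebraically independent (Theorem~\ref{thm:uniform} and Corollary~\ref{cor}). In particular, Liu's dimension formula holds for almost all graphs with reciprocal edges.
\item \textbf{A lower bound on what the matroid misses.} For fixed $\alpha>0$, almost all pairs of graphs with $N-\lfloor\alpha n\rfloor$ edges are generically identifiable, although their matroids coincide (Theorem~\ref{thm:distinct}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:setting} states the results. Section~\ref{sec:jac} studies the block of the Jacobian that joins a large set of nodes to a small one. Section~\ref{sec:random} finds suitable sets in a random graph. Section~\ref{sec:results} proves the two theorems. Technical lemmas are proved in the appendices.

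\section{Identifiability and the Jacobian matroid}\label{sec:setting}

\subsection{Problem settings}

All graphs are reflexive, and $E_G$ counts the loops. Let $\phi_G(\Lambda,\omega)$ be the solution $\Sigma=(\sigma_{ij})$ of \eqref{eq:lyap}. A \emph{coordinate} is one of the $N$ unordered pairs $\{i,j\}$, where $i=j$ is allowed. A set of coordinates belongs to $\cJ(\bM_G)$ if the corresponding entries of $\phi_G$ are algebraically independent. Equivalently, their differentials are linearly independent at a generic point. The matroid is \emph{uniform of rank $r$} if it consists of all sets of size at most $r$.

Two models of the same dimension are \emph{generically identifiable} from each other if their intersection has smaller dimension. The criterion used in \cite{liu} is the following \cite[Proposition~3.1]{hs}:
\begin{equation}\label{eq:criterion}
\dim\bM_1\ge\dim\bM_2\ \text{ and }\ \cJ(\bM_2)\not\subseteq\cJ(\bM_1)
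\quad\Longrightarrow\quad \dim(\bM_1\cap\bM_2)<\dim\bM_2 .
\end{equation}

Since $\phi_G$ is rational, we allow complex parameters and ignore stability. We use two standard principles. First, a matrix of rational functions has full rank generically if it has full rank at one point. Second, suppose that some functions, after substitution and multiplication by powers of a parameter $\varepsilon$, have algebraically independent limits as $\varepsilon\to0$. Then they are algebraically independent, because the lowest-order part of a relation would be a relation among the limits.

In a \emph{random graph}, each non-loop edge is present independently with probability $1/2$. Then $E_G$ has mean $N$ and standard deviation about $n/2$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^{\delta})$ for some fixed $\delta>0$. We put $\ell=\log n$, and $n$ is always large.

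\subsection{Main results}

\begin{theorem}\label{thm:uniform}
There is $\delta>0$ such that the following holds for large $n$. Let $E$ be an integer with $N-n\ell^{1/3}\le E\le n^2$. For all but a proportion $\exp(-n^\delta)$ of the graphs with $n$ nodes and $E$ edges, $\cJ(\bM_G)$ is uniform of rank $\min\{E+1,N\}$.
\end{theorem}

\begin{corollary}\label{cor}
There is a family containing a proportion $1-o(1)$ of all graphs on $[n]$ in which every $\cJ(\bM_G)$ is uniform and $\dim\bM_G=\min\{E_G+1,N\}$. No two of its members satisfy the hypothesis of \eqref{eq:criterion}.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, almost all graphs have $E_G\ge N-n\ell^{1/3}$. Uniform matroids on the same ground set are nested according to their ranks.
\end{proof}

\begin{theorem}\label{thm:distinct}
Fix $\alpha,\varepsilon>0$ and let $E=N-\lfloor\alpha n\rfloor$. There is a family containing a proportion $1-o(1)$ of the graphs with $n$ nodes and $E$ edges, all with the same Jacobian matroid, such that each member is generically identifiable from all but a proportion $(3/4+\varepsilon)^N$ of the members. In particular, at least $(4/3-o(1))^N$ pairwise generically identifiable models share one matroid.
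\end{theorem}

There are fewer than $4^N$ graphs, so the last bound is optimal up to the constant in the exponent.

\section{Jacobian structure across a partition}\label{sec:jac}

For distinct nodes define the \emph{weight} $w(x,y)=\mathbf 1_{x\to y}+\mathbf 1_{y\to x}-1$. Let $w(x,W)$ be the sum of $w(x,y)$ over $y\in W\setminus\{x\}$. For disjoint sets let $w(V,H)=\sum_{x\in V}w(x,H)$. The \emph{surplus} of $W$ is the sum of $w$ over its unordered pairs, that is,
\[
s(W)=E_{G[W]}-\binom{|W|+1}{2}.
\]
We write $\sym(A)=A+A^\top$. A generic symmetric matrix has no zero minor, as the Hilbert matrix shows.

\subsection{Saturated sets}

\begin{definition}\label{def:sat}
A set $W$ is \emph{saturated} if, for generic symmetric $R\in\C^{W\times W}$, the map $B\mapsto\sym(RB)$ sends the matrices supported on $G[W]$ onto the symmetric matrices. It is \emph{exact} if also $s(W)=0$, so that this map is bijective.
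\end{definition}

\begin{lemma}\label{lem:sat}
Let $W$ be saturated, possibly empty.
\begin{enumerate}
\item[(a)] If $x\notin W$ and $w(x,W)\ge0$, then $W\cup\{x\}$ is saturated.
\item[(b)] For fixed $\omega\neq0$, the rational map $B\mapsto R$ defined by $\sym(RB)=-\omega\,\Id$ is dominant. If $\Lambda=\Id+\eta B$ and $\Sigma=\phi_{G[W]}(\Lambda,\omega)$, then $\eta\Sigma$ and $\eta\Sigma\Lambda$ tend to $R$ as $\eta\to0$. Hence $\phi_{G[W]}$ is dominant, and $\Sigma\Lambda$ generically has no zero minor.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the matrix $R\oplus1$. The two diagonal blocks of the map are onto. The off-diagonal block is $Rb+c$, where $b$ and $c$ are supported on the parents and on the children of $x$ in $W$. These two sets have total size at least $|W|$, and $R$ has no zero minor. So this block is onto as well.

(b) By scaling, take $\omega=1$. For generic real positive definite $R$ the equation has a real solution $B$. By Lyapunov's theorem $B$ is stable, so it determines $R$. This proves dominance. Equation \eqref{eq:lyap} becomes $\sym(\eta\Sigma B)+\eta B^\top(\eta\Sigma)B=-\omega\,\Id$, which gives the limits.
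\end{proof}

\subsection{Spread pairs}

Let $V$ and $H$ be disjoint sets of sizes $v$ and $m$, where $v$ is large. For $j\in V$, let $C_j$ and $D_j$ be the sets of children and of parents of $j$ in $H$. Put
\[
g(r)=v\min\{r,\lfloor v^{0.4}\rfloor\}.
\]

\begin{definition}
The pair $(V,H)$ is \emph{spread} if $1\le m\le v^{0.65}$ and the following hold.
\begin{enumerate}
\item[(S1)] Each $h\in H$ lies in $v/2\pm v^{0.7}$ of the sets $C_j$, and in $v/2\pm v^{0.7}$ of the sets $D_j$.
\item[(S2)] For all $I,J\subseteq H$ and $K\in\C^{I\times J}$,
\[
\sum_{j\in V}\rk K[I\cap C_j,J\cap D_j]\ge g(\rk K)/10 .
\]
If $I\cap J=\emptyset$, the same bound holds for the submatrices $K[I\cap C_j,J\setminus C_j]$, and for the submatrices $K[I\cap D_j,J\setminus D_j]$.
\end{enumerate}
\end{definition}

All error terms below are absorbed by the estimate
\begin{equation}\label{eq:small}
rm\le rv^{0.7}=o(g(r))\qquad\text{uniformly for }1\le r\le m .
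\end{equation}

Vectors in $\C^H$ are rows, $e_h$ is a unit vector, and $\C^I$ is the coordinate subspace on $I\subseteq H$. The letters $\beta$ and $\gamma$, with or without dots, denote $V\times H$ matrices whose rows satisfy $\beta_j\in\C^{C_j}$ and $\gamma_j\in\C^{D_j}$. Given $M\in\C^{H\times H}$ with no zero minor, put
\[
P_j=\C^{C_j},\qquad Q_j=\C^{D_j}M .
\]

\begin{lemma}\label{lem:unc}
Let $(V,H)$ be spread, and let $U\subseteq\C^H$ have dimension $r\le m/2$. Then
\[
\sum_{j\in V}\bigl(\dim(U\cap P_j)+\dim(U\cap Q_j)\bigr)\le vr-g(r)/11 .
\]
The same holds with $P_j,Q_j$ replaced by their orthogonal complements for the standard bilinear form.
\end{lemma}

\begin{proof}
Write $U=\{(x,x\Phi):x\in\C^I\}$, where $|I|=r$ and $\Phi$ has column set $J=H\setminus I$. Then
\[
\dim(U\cap P_j)=|I\cap C_j|-\rk\Phi[I\cap C_j,J\setminus C_j].
\]
Represent $UM^{-1}$ in the same way by $I'$ and $\Phi'$. Since $2r\le m$ and $M$ has no zero minor, $\C^I\cap\C^{I'}M=0$. The subspaces $U\cap\C^I$ and $U\cap\C^{I'}M$ have dimensions $r-\rk\Phi$ and $r-\rk\Phi'$. Hence $\rk\Phi+\rk\Phi'\ge r$, and so $g(\rk\Phi)+g(\rk\Phi')\ge g(r)$. Summing over $j$ and using (S1), (S2) and \eqref{eq:small} gives the bound.

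For the second claim, $P_j^\perp=\C^{H\setminus C_j}$ and $Q_j^\perp=\C^{H\setminus D_j}M^{-\top}$. The matrix $M^{-\top}$ has no zero minor. The same argument applies, with (S2) used for the transposes of $\Phi$ and $\Phi'$.
\end{proof}

We regard a direct sum $\bigoplus_jP_j$ as a space of $V\times H$ matrices, with row $j$ ranging over $P_j$. For a subspace $\cP\subseteq\C^{V\times H}$, let $\cP_U$ consist of its elements whose rows all lie in $U$. The next proposition needs no slack in the total dimension, which is why it yields exact ranks.

\begin{proposition}\label{prop:trans}
Let $(V,H)$ be spread, and let $V'\subseteq V$ have size at most $v^{0.7}$. Let $\cP,\cQ\subseteq\C^{V\times H}$ be subspaces with
\[
\cP\supseteq\bigoplus_{j\notin V'}P_j,\qquad \cQ\supseteq\bigoplus_{j\notin V'}Q_j,\qquad \dim\cP+\dim\cQ\le vm .
\]
Suppose that, whenever $r=\dim U\le m/2$ and $\cP_U\ne0$,
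\begin{equation}\label{eq:low}
\dim\cP_U+\dim\cQ_U\le vr-2mr .
\end{equation}
Then $R\cP\cap\cQ=0$ for generic symmetric $R\in\C^{V\times V}$. Condition \eqref{eq:low} is automatic if, for each $j\notin V'$, row $j$ of every element of $\cP$ lies in $P_j$ and row $j$ of every element of $\cQ$ lies in $Q_j$.
\end{proposition}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:unc} and \eqref{eq:small}, since the rows in $V'$ add at most $2r|V'|$ dimensions.

Suppose that $R$ is invertible and $RB=B'$, with $0\ne B\in\cP$ and $B'\in\cQ$. Then $B$ and $B'$ have the same row space $U$, and $B^\top B'$ is symmetric. Let $\mathcal W_r\subseteq\cP\times\cQ$ be the set of pairs with these two properties and $\dim U=r$. For $B$ of rank $r$, the map $R\mapsto RB$ on symmetric matrices has rank $vr-\binom r2$. Proportional pairs give the same matrices $R$. It is therefore enough to prove that
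\begin{equation}\label{eq:W}
\dim\mathcal W_r\le vr-\binom r2\qquad(1\le r\le m).
\end{equation}
The choice of $U$ contributes $r(m-r)$ dimensions. For $r\le m/2$, \eqref{eq:W} thus follows from \eqref{eq:low}.

Now let $q=m-r<m/2$. The image of $P_j$ in $\C^H/U$ has dimension $q-\dim(U^\perp\cap P_j^\perp)$, and likewise for $Q_j$. Reduce all rows modulo $U$ and apply Lemma~\ref{lem:unc} to $U^\perp$. This gives
\begin{equation}\label{eq:top}
\dim\cP_U+\dim\cQ_U\le vm-vq-g(q)/11+2q|V'|\le vr-g(q)/12 .
\end{equation}
If $40q>\lfloor v^{0.4}\rfloor$, then $g(q)/12\ge2m^2$, and \eqref{eq:W} follows.

Otherwise we use the symmetry of $B^\top B'$. It says that the bilinear form
\[
f_K(B,B')=\sum_jK(B_j,B'_j)
\]
vanishes for every alternating form $K$ on $U$. By \cite[Theorems~3.1 and~3.2]{kmz}, the common zero set of a linear family of bilinear forms $f_K$ has codimension
\begin{equation}\label{eq:kmz}
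\min_t\bigl(t+\operatorname{codim}\{K:\rk f_K=t\}\bigr).
\end{equation}
We apply this on $\cP_U\times\cQ_U$. Extend a form $K$ of rank $k$ to a form on $\C^H$ of rank $k$, with matrix $\tilde K$. On $P_j\times Q_j$ it has matrix $(\tilde KM^\top)[C_j,D_j]$. Intersecting both spaces with $U$ lowers its rank by at most $2q$. So for $k>40q$, (S2) and \eqref{eq:small} give
\[
\rk f_K\ge g(k)/10-k|V'|-2qv\ge g(k)/20-k|V'|\ge mk .
\]
The alternating forms of rank $k$ form a set of dimension at most $mk$, in a space of dimension $\binom r2$. Treating $k\le40q$ and $k>40q$ separately, we see that \eqref{eq:kmz} is at least $\binom r2-40mq$. With \eqref{eq:top},
\[
\dim\mathcal W_r\le mq+vr-g(q)/12-\binom r2+40mq\le vr-\binom r2 .
\]
This includes the case $q=0$.
\end{proof}

As a first application, an exact set can absorb a small set with arbitrary internal edges.

\begin{lemma}\label{lem:ext}
If $V$ is exact, $(V,H)$ is spread and $s(V\cup H)=0$, then $V\cup H$ is exact.
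\end{lemma}

\begin{proof}
By (S1) and random sampling, there is $V'\subseteq V$ of size $\lfloor v^{0.7}\rfloor$ in which each $h\in H$ has at least $m$ parents and $m$ non-children. Let $Y\in\C^{V\times H}$ have generic rows in $V'$ and zero rows elsewhere. Let $M$ be symmetric with no zero minor. Let $\cK_0$ and $\mathcal U$ be the kernel and the image of $B_H\mapsto\sym(MB_H)$ on matrices supported on $G[H]$.

In Definition~\ref{def:sat} for $V\cup H$, take the symmetric matrix and the unknown to be
\[
\begin{pmatrix}R&\varepsilon Y\\ \varepsilon Y^\top&M\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}B_V&\beta\\ \gamma^\top&\varepsilon^{-1}B'+\varepsilon B''\end{pmatrix},
\]
with $B'\in\cK_0$ and $B''$ in a fixed complement of $\cK_0$. Divide the $H\times H$ block of the result by $\varepsilon$. As $\varepsilon\to0$, the three blocks tend to
\[
\sym(RB_V),\qquad R\beta+\gamma M+YB',\qquad \sym(Y^\top\beta+MB'').
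\]
It suffices to show that this limit map is injective. Put
\[
\cP=\{\beta:\sym(Y^\top\beta)\in\mathcal U\},\qquad \cQ=\{\gamma M+YB'\}.
\]
The parents in $V'$ make $\beta\mapsto Y^\top\beta$ surjective. If $\gamma=-YB'M^{-1}$, the non-children of $h$ in $V'$ force column $h$ of $B'M^{-1}$ to vanish. So $(\gamma,B')$ parametrizes $\cQ$ injectively. Consequently
\[
\dim\cP+\dim\cQ=vm+w(V,H)+\dim\cK_0-\operatorname{codim}\mathcal U=vm+w(V,H)+s(H)=vm .
\]
Proposition~\ref{prop:trans} gives $R\cP\cap\cQ=0$ for generic $R$. An element of the kernel therefore has $\beta=0$, then $\gamma=0$ and $B'=B''=0$. Finally $B_V=0$, because $V$ is exact.
\end{proof}

\section{Exact sets in a random graph}\label{sec:random}

We need two probabilistic lemmas. The first supplies spread pairs, and the second adjusts a surplus to zero.

\begin{lemma}\label{lem:spread}
Fix $V^*\subseteq[n]$ with $|V^*|\ge n^{0.01}$. In a random graph, w.o.p., every pair of disjoint sets $(V,H)$ with $|V\triangle V^*|\le|V^*|^{0.65}$ and $1\le|H|\le|V|^{0.65}$ is spread. If $H$ is required to lie in a fixed set $H^*$, only the edges between $V^*$ and $H^*$ need be random.
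\end{lemma}

\begin{lemma}\label{lem:trim}
Fix $J\subseteq W\subseteq[n]$ with $v=|W|\ge n^{0.01}$ and $v^{0.6}/10\le|J|\le10v^{0.6}$. Let the edges meeting $J$ be random and the others arbitrary. The following holds w.o.p. If $|s(W)|\le v^{1.04}$, there is $A\subseteq J$ with $|A|\le v^{0.55}$ and $s(W\setminus A)=0$. Moreover, if $[n]\setminus W$ is saturated, so is its union with $A$. If $s(W)=0$, we take $A=\emptyset$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:random} for both lemmas.
\end{proof}

View a set $T$ of coordinates as an undirected graph on $[n]$, possibly with loops. Let $Z(T)$ be the set of nodes with more than $n\ell^{-1/3}$ neighbors in $T$. If $|T|\le n\ell^{1/3}$, then $|Z(T)|\le2\ell^{2/3}$.

\begin{proposition}\label{prop:random}
There is $\kappa>0$ such that a random graph has the following properties w.o.p.
\begin{enumerate}
\item[(a)] If $s([n])=0$, then $[n]$ is exact.
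\item[(b)] For every set $T$ of at most $n\ell^{1/3}$ coordinates, there is a partition $[n]=V\cup H$ with $m=|H|\sim n^{0.6}$ such that, uniformly in $T$:
\begin{enumerate}
\item[(G1)] $V$ is exact, $H$ is saturated, and $(V,H)$ is spread;
\item[(G2)] $Z(T)\subseteq H$, and each node outside $Z(T)$ has $o(m)$ $T$-neighbors in $H$;
\item[(G3)] for any three nodes, each of the $64$ patterns of edges between them and a fourth node is realized by at least $\kappa m$ nodes of $H$;
\item[(G4)] any $\lceil\ell\rceil$ nodes have at most $\sqrt n$ common parents.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k=\lceil2\ell^{2/3}\rceil$, and call a node odd or even according to its label. Chernoff's bound and a union bound give (G4) and the following two properties w.o.p., for a suitable $\kappa$.
\begin{enumerate}
\item[(U1)] For every set of at most $2k$ nodes, some other odd node is joined to all of them in both directions.
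\item[(U2)] For every $W$ with $10\le|W|\le n^{0.6}$, every triple and every pattern, at least $2\kappa n$ odd nodes $x\notin W$ realize the pattern and satisfy $w(x,W)\ge0$.
\end{enumerate}
For (U2), each $x$ succeeds independently with probability bounded below, and there are only $\exp(o(n))$ cases.

Fix $Z$ with $|Z|\le k$. We build the partition in three steps, exposing edges as needed.

\emph{Step 1: the small side.} By (U1), choose $k$ odd nodes joined in both directions to one another and to $Z$. Add the nodes of $Z$ to them. Then repeatedly add a uniformly chosen odd node whose weight to the current set is nonnegative, until the set has $\lfloor n^{0.6}\rfloor$ nodes. This is possible by (U2). Every node, including those of $Z$, had nonnegative weight when it was added. So the resulting set $H_0$ is saturated by Lemma~\ref{lem:sat}(a). Only edges between $H_0$ and odd nodes have been exposed.

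\emph{Step 2: a first exact set.} Call the first $\lceil n^{0.1}\rceil$ nodes outside $H_0$ the pool. Scan the pool, accepting a node if its weight to the accepted nodes is zero. Stop at $\lceil n^{0.01}\rceil$ accepted nodes. Each trial succeeds with probability $\Omega(n^{-0.005})$, so this finishes w.o.p. The accepted set $W_0$ is exact by Lemma~\ref{lem:sat}(a). This step exposes only edges inside the pool.

\emph{Step 3: growth.} Order $[n]\setminus H_0$ with $W_0$ first, then the nodes outside the pool in increasing order, then the rest of the pool. Take initial segments $W_0\subset\dots\subset W_L=[n]\setminus H_0$ with
\[
|W_{a-1}|^{0.6}\le|W_a\setminus W_{a-1}|\le3|W_{a-1}|^{0.6}.
\]
Exposed edges contribute $0$ to $s(W_a)$ for $a<L$, and $O(n^{0.2})$ for $a=L$. By Hoeffding's inequality, $|s(W_a)|\le|W_a|^{1.04}$ for all $a$, w.o.p.

Let $J_a$ consist of the even nodes of $W_a\setminus W_{a-1}$ outside the pool. They form at least a third of that set, and no edge meeting them has been exposed. Lemma~\ref{lem:trim} gives sets $V_a=W_a\setminus A_a$ with $A_a\subseteq J_a$ and $s(V_a)=0$. Together with $V_0=W_0$, they form an increasing chain.

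The pairs $(V_a,V_{a+1}\setminus V_a)$ are spread w.o.p. For $a+1<L$, apply Lemma~\ref{lem:spread} with $V^*=W_a$ and $H^*=W_{a+1}\setminus W_0$. For the last pair, and for $(V_L,[n]\setminus V_L)$, apply it with $V^*=[n]$ before any exposure. By Lemma~\ref{lem:ext}, every $V_a$ is exact. Put $V=V_L$ and $H=H_0\cup A_L$. Then $H$ is saturated by Lemma~\ref{lem:trim}, so (G1) holds.

Running Steps 2 and 3 with $H_0=\emptyset$ proves (a).

For (b), the construction succeeds w.o.p.\ over the graph and the choices in Step~1. There are $\exp(O(\ell^2))$ sets $Z$. By Markov's inequality, w.o.p.\ the graph is such that, for every $Z$, the construction succeeds with probability at least $1/2$ over those choices. Fix such a graph satisfying (U2), fix $T$, and take $Z=Z(T)$.

Given the past, each uniformly chosen node realizes a given pattern with probability at least $2\kappa$. It is a $T$-neighbor of a given node outside $Z$ with probability at most $\ell^{-1/3}/(2\kappa)$. All but $o(m)$ nodes of $H$ are chosen in this way. By Chernoff's bound, (G2) and (G3) fail with probability $o(1)$. So some outcome has all the required properties.
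\end{proof}

\section{Identifiability results}\label{sec:results}

\subsection{Uniformity of the matroid}\label{sec:unif}

\begin{proposition}\label{prop:indep}
Let $S$ be a set of $E_G+1$ coordinates whose complement $T$ has size at most $n\ell^{1/3}$. If $[n]$ has a partition as in Proposition~\ref{prop:random}(b), then $S\in\cJ(\bM_G)$.
\end{proposition}

To prove this, we let $V$ evolve slowly and couple it weakly to $H$. Take
\[
\Lambda=\begin{pmatrix}\Id+\eta B&\varepsilon\eta\beta\\ \varepsilon\gamma^\top&\Theta\end{pmatrix},
\qquad \Sigma_H=\phi_{G[H]}(\Theta,\omega),\qquad M=\Sigma_H\Theta,\qquad F=(\Id-\Theta)^{-1}.
\]
At $\varepsilon=0$, $\Sigma$ is block diagonal, and the limit $Y$ of $\Sigma_{VH}/\varepsilon$ satisfies
\[
Y=(\Id+\eta B)^\top(Y\Theta+\eta\Sigma_{VV}\beta)+\gamma M .
\]
Now let $\eta\to0$. The blocks $\eta\Sigma_{VV}$, $\Sigma_{HH}$ and $\Sigma_{VH}/\varepsilon$ tend to
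\begin{equation}\label{eq:limit}
R,\qquad \Sigma_H,\qquad Y=(R\beta+\gamma M)F .
\end{equation}
By Lemma~\ref{lem:sat}(b), we may treat $R$ as a free symmetric matrix, and $M$ has no zero minor. Since $s(V)=0$, the map \eqref{eq:limit} has $E_G+1$ parameters $(R,\Theta,\omega,\beta,\gamma)$. It suffices to show that its $S$-coordinates have an injective differential at one point. We take $\gamma=0$ and everything else generic.

Let $\cK$ be the space of $(\dot\Theta,\dot\omega)$ for which $\dot\Sigma_H$ is supported on $T$. A tangent vector lies in the kernel exactly when $(\dot\Theta,\dot\omega)\in\cK$, the matrices $\dot R$ and $\dot Y$ are supported on $T$, and
\begin{equation}\label{eq:kernel}
R(\dot\beta+\beta F\dot\Theta)=\dot Y(\Id-\Theta)-\dot R\beta-\dot\gamma M .
\end{equation}
Put $Z=Z(T)$, $a_h=e_h(\Id-\Theta)$ and $\cZ=\operatorname{span}\{a_z:z\in Z\}$.

\begin{lemma}\label{lem:gen}
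There is $V'\subseteq V$ of size $O(m\ell)$ such that the following hold for generic $(\Theta,\omega,\beta)$.
\begin{enumerate}
\item[(a)] Let $j,j'\in V$, $I\subseteq H$ and $J\subseteq V$, with $|I|+|J|\le\kappa m/10$. Then the vectors $e_iM$ for $i\in D_j\cup D_{j'}$, $a_h$ and $e_h$ for $h\in I$, and $\beta_k$ for $k\in J$ are linearly independent.
\item[(b)] $\cZ\cap(P_j+P_{j'})=0$ for all $j,j'\in V$.
\item[(c)] If $(\dot\Theta,\dot\omega)\in\cK$ and the rows of $\dot\beta+\beta F\dot\Theta$ indexed by $V'$ lie in $\cZ$, then $\dot\Theta=0$ and $\dot\omega=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Let $\cP$ be the space of matrices $\dot\beta+\beta F\dot\Theta$ with $(\dot\Theta,\dot\omega)\in\cK$. Let $\cQ$ be the space of right-hand sides of \eqref{eq:kernel}, with $\dot R$ and $\dot Y$ supported on $T$. Neither space depends on $R$. They contain $\bigoplus P_j$ and $\bigoplus Q_j$ respectively. We must show that both are parametrized injectively and that $R\cP\cap\cQ=0$.

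\emph{The two spaces.} By Lemma~\ref{lem:gen}(c), $\cP$ is parametrized injectively, and its elements that vanish on $V'$ lie in $\bigoplus P_j$. So for $\dim U=r$,
\begin{equation}\label{eq:PU}
\dim\cP_U\le\sum_j\dim(U\cap P_j)+r|V'| .
\end{equation}
Order $V$ by repeatedly removing a node of least $T$-degree. Then each $j$ has at most $\sqrt{2|T|}=o(m)$ $T$-neighbors $k\ge j$ in $V$. Let $Q_j'$ be spanned by the list
\begin{equation}\label{eq:list}
e_iM\ \ (i\in D_j),\qquad a_h\ \ (h\in H,\ \{j,h\}\in T),\qquad \beta_k\ \ (k\ge j,\ \{j,k\}\in T).
\end{equation}
By (G2) and Lemma~\ref{lem:gen}(a), the union of any two lists is independent.

Consider an element of $\cQ$ whose rows before $j$ vanish. By induction, the same rows of $\dot\gamma$, $\dot Y$ and $\dot R$ vanish. Since $\dot R$ is symmetric, row $j$ of the element lies in $Q'_j$, and it determines row $j$ of all three matrices. Hence $\cQ$ is parametrized injectively, and
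\begin{equation}\label{eq:QU}
\dim\cQ_U\le\sum_j\dim(U\cap Q'_j)\le\sum_j\dim(U\cap Q_j)+|T| .
\end{equation}
Write $S_{HH}$, $T_{VH}$, and so on, for the parts of $S$ and $T$ in each block. Since $\phi_{G[H]}$ is dominant, $\dim\cK=E_{G[H]}+1-|S_{HH}|$. Since $s(V)=0$, $|T_{VV}|=E_{G[V]}-|S_{VV}|$. Therefore
\[
\dim\cP+\dim\cQ=E_G+1-|S_{VV}|-|S_{HH}|+|T_{VH}|=vm .
\]
By Proposition~\ref{prop:trans}, it remains to check \eqref{eq:low}. For $\sqrt\ell\le r\le m/2$ we have $|T|=o(g(r))$, and \eqref{eq:low} follows from \eqref{eq:PU}, \eqref{eq:QU} and Lemma~\ref{lem:unc}.

\emph{Small subspaces.} Let $r<\sqrt\ell$ and $\cP_U\ne0$. We show that $\dim\cP_U+\dim\cQ_U\le vr-\Omega(v)$, which is enough.

Regard each $h\in H$ as a coordinate functional on $U$. For $t=1,\dots,\lceil\ell\rceil$, let $I_t$ be a maximal independent set among the functionals not yet chosen. Put $I=\bigcup_tI_t$ and $U_0=U\cap\C^I$. A vector of $U$ that vanishes on some $I_t$ lies in $U_0$. So every vector of $U\setminus U_0$ has at least $\lceil\ell\rceil$ nonzero entries in $I$.

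The zero set in $I$ of a vector of $U$ is determined by a maximal independent subset of it. There are thus at most $(|I|+1)^r=n^{o(1)}$ such zero sets. By (G4), $U\cap P_j\subseteq U_0$ for all but $n^{1/2+o(1)}$ nodes $j$. Choose $\dim U_0$ coordinates that determine the vectors of $U_0$. Then $\dim(U_0\cap P_j)$ is at most the number of them in $C_j$. So (S1) and \eqref{eq:PU} give
\[
\dim\cP_U\le\tfrac v2\dim U_0+o(v).
\]
By Lemma~\ref{lem:gen}(a), $Q_j'\cap\C^I=0$ for all $j$. Hence $\dim\cQ_U\le v(r-\dim U_0)$. This settles the case $U_0\ne0$.

If $U_0=0$, then $\dim\cP_U=o(v)$. By \eqref{eq:QU} we are done unless $U\subseteq Q'_j$ for at least $0.9v$ nodes $j$. In that case each $u\in U$ has the same expansion in all the corresponding lists \eqref{eq:list}, because the union of any two lists is independent. A vector $e_iM$ occurs in about $v/2$ lists. A vector $\beta_k$, or $a_h$ with $h\notin Z$, occurs in $o(v)$ lists. So $U\subseteq\cZ$. Parts (c) and (b) of Lemma~\ref{lem:gen} then give $\cP_U=0$, a contradiction.
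\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
First let $E\le N-1$. A random graph has exactly $E$ edges with probability at least $n^{-2}$. So Proposition~\ref{prop:random} still holds w.o.p.\ after conditioning on this event. By Proposition~\ref{prop:indep}, every set of $E+1$ coordinates is independent. No larger set is, since there are only $E+1$ parameters.

If $E\ge N$, delete $E-N+1$ uniformly chosen non-loop edges. The result is uniform among graphs with $N-1$ edges, so its model has dimension $N$ w.o.p. That model is contained in $\bM_G$.
\end{proof}

\subsection{Distinct models with the same matroid}

Fix $\alpha>0$ and an integer $k\ge2$, and let $E=N-\lfloor\alpha n\rfloor$. A \emph{frame} consists of an ordered triple of nodes $V_0$ and a partition of the other nodes into parts $V_1,\dots,V_k$ of prescribed sizes, which differ by at most one. It is \emph{good} for $G$ if:
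\begin{enumerate}
\item[(F1)] $G[V_0]$ is the directed path in the given order, and $-n^{0.55}\le w(h,V_a)\le-1$ for $h\in V_0$ and $a\ge1$;
\item[(F2)] $s(V_a)=0$ for $a\ge1$, and $w(V_a,V_b)=-\lfloor\alpha n/k^2\rfloor$ for $1\le a<b$ with $(a,b)\ne(1,2)$;
\item[(F3)] for $a\ge1$: $V_a$ is exact if $s(V_a)=0$; $|w(x,V_a)|\le n^{0.55}$ for all $x$; and $(V_a,H)$ is spread for every $H$ disjoint from $V_a$ with $1\le|H|\le|V_a|^{0.65}$.
\end{enumerate}
If $G$ has $E$ edges, (F1) and (F2) force $w(V_1,V_2)\le-\alpha n/3$.

\begin{lemma}\label{lem:frame}
A proportion $1-o(1)$ of the graphs with $E$ edges have a good frame.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

\begin{lemma}\label{lem:branch}
Let $G$ have $E$ edges and a good frame. Let $G^+$ be obtained by adding one edge between two different parts. Then the differential of $\phi_{G^+}$ is injective at a generic point $(\Lambda,\omega)$ with $\Lambda$ block diagonal along the frame.
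\end{lemma}

\begin{proof}
At such a point $\Sigma\Lambda=M_0\oplus\dots\oplus M_k$. Differentiating \eqref{eq:lyap}, we find that $\dot\Sigma=0$ exactly when
\[
\sym(M_a^\top\dot\Lambda_{aa})+\dot\omega\,\Id=0,\qquad
M_a^\top\dot\Lambda_{ab}+\dot\Lambda_{ba}^\top M_b=0\quad(a\ne b).
\]
The reflexive path on three nodes has a model of dimension $6$ \cite[Theorem~5]{liu}. So the equation for $V_0$ gives $\dot\Lambda_{00}=0$ and $\dot\omega=0$.

Injectivity of each remaining equation is an open condition, unchanged when an $M_a$ is rescaled. By Lemma~\ref{lem:sat}(b), we may test it with the $M_a$, $a\ge1$, replaced by arbitrary symmetric matrices. The diagonal equations are then injective because each $V_a$ is exact.

For $b=0$, take $M_0$ diagonal and $M_a$ with no zero minor. The equation splits into one equation for each $h\in V_0$. The numbers of parents and children of $h$ in $V_a$ sum to at most $|V_a|$, even in $G^+$. So each of these equations is injective.

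For $a,b\ge1$, the numbers $w(x,V_a)$ with $x\in V_b$ are at most $n^{0.55}$ in absolute value, and their mean is at most $-\Omega(1)$. Order $V_b$ greedily so that their centered partial sums stay $O(n^{0.55})$. Cut $V_b$ into intervals $H$ of size between $n^{0.6}$ and $3n^{0.6}$. Each interval has $w(V_a,H)\le-1$. Take $M_b$ block diagonal along these intervals, with blocks that have no zero minor. The equation splits accordingly. Proposition~\ref{prop:trans} applies to each piece, with $V'$ consisting of the endpoint of the added edge in $V_a$, if there is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
Let $\mathcal F$ consist of the graphs with $E$ edges that have a good frame and a uniform matroid of rank $E+1$. By Theorem~\ref{thm:uniform} and Lemma~\ref{lem:frame}, it contains almost all graphs with $E$ edges. In particular $|\mathcal F|=4^{N-O(n)}$.

The complex Zariski closure $X$ of the model of a member is irreducible of dimension $E+1$. Members with different closures are therefore generically identifiable. Moreover, $X$ is the closure of a linear projection of one component of the variety defined by the $N$ cubic equations \eqref{eq:lyap}. B\'ezout's inequality \cite{heintz} gives $\deg X\le3^N$.

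Fix $X$, a frame, and the induced subgraphs on its parts. Consider the members of $\mathcal F$ with these data for which the frame is good. Choose one block diagonal point that is generic for all of them, and let $\Sigma$ be its image. By Lemma~\ref{lem:branch}, the image of each differential is a linear space of dimension $E+1$. It lies in the tangent cone of $X$ at $\Sigma$, which has the same dimension. So it is a component of that cone.

Different members $G$ and $G'$ give different components. Indeed, $G'$ has an edge between two parts that $G$ lacks. By Lemma~\ref{lem:branch}, the derivative along this edge is not in the image for $G$. The number of components is at most the multiplicity of $X$ at $\Sigma$, hence at most $\deg X$.

There are $2^{O(n)}$ frames, and $4^{N/k+O(n)}$ choices of induced subgraphs. So the proportion of $\mathcal F$ with closure $X$ is at most
\[
(3/4)^N\,4^{N/k+O(n)} .
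\]
This is below $(3/4+\varepsilon)^N$ if $k$ is large enough. Choosing one member for each closure gives the last assertion.
\end{proof}

\subsection{Summary and illustration}

Table~\ref{tab} sets the results against the two undecided cases of \cite{liu}.

\begin{table}[ht]
\centering
\caption{The undecided cases of \cite{liu}, for typical graphs as $n\to\infty$}\label{tab}
\begin{tabular}{|p{0.25\textwidth}|p{0.45\textwidth}|l|}
\hline
Case & Conclusion & Reference\\
\hline\hline
Reciprocal edges & The dimension is $\min\{E_G+1,N\}$ for almost all graphs. & Corollary~\ref{cor}\\
\hline
Equal dimensions and maximal classes & Within a family containing almost all graphs, the matroids are equal. & Corollary~\ref{cor}\\
\cline{2-3}
 & With $N-\lfloor\alpha n\rfloor$ edges, $\alpha>0$ fixed, almost all pairs are nevertheless identifiable. & Theorem~\ref{thm:distinct}\\
\hline
\end{tabular}
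\end{table}

Uniformity also has a positive reading. For the graphs of Theorem~\ref{thm:uniform} with $E<N$, any $E+1$ covariances determine generic parameters up to finitely many choices.

A single maximal class is not enough for uniformity.

\begin{example}
Let $G$ be the reflexive directed cycle $1\to2\to\dots\to n\to1$, with $n\ge7$. Its model has dimension $2n+1\ge15$ \cite[Theorem~5]{liu}. Equation \eqref{eq:lyap} expresses the $15$ covariances among the nodes $1,\dots,5$ recursively in terms of $14$ quantities: $\sigma_{11},\dots,\sigma_{15}$, the eight weights entering the nodes $2,\dots,5$, and $\omega$. So the matroid is not uniform.
\end{example}

Finer matroid criteria may thus still succeed on sparse graphs. We have not determined the edge density at which uniformity becomes typical. Nor do we prove that a typical graph in Theorem~\ref{thm:distinct} is identifiable from \emph{every} other graph with the same number of edges.

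\appendix

\section{Proofs of Lemmas~\ref{lem:spread} and~\ref{lem:trim}}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Put $v^*=|V^*|$. By Chernoff's bound, w.o.p.\ each node has $v^*/2\pm(v^*)^{0.6}$ parents and as many children in $V^*$. This gives (S1).

For (S2), we may pass to a submatrix and assume that $K$ is invertible of size $r\le|V|^{0.4}$. Fix $I$, $J$, $K$ and one of the three variants. For each $j\in V^*\setminus(I\cup J)$, the rows and columns of $K$ are retained independently with probability $1/2$. The retained rows are independent, and on average half of a column basis for them is retained. So the expected rank is at least $r/4$.

The sum of these ranks depends on at most $2rv^*$ edges, each of which changes it by at most one. By the bounded differences inequality, the sum falls more than $rv^*/8$ below its mean with probability at most $\exp(-rv^*/64)$. Replacing $V^*$ by $V$ costs $o(rv^*)$, which leaves at least $r|V|/10$.

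The sum depends on $K$ only through the set of its vanishing minors. By \cite{rbg}, $p$ polynomials of degree at most $d$ in $k$ variables have at most $\binom{pd+k}{k}$ zero patterns. With $p\le4^r$, $d=r$ and $k=r^2$, this gives $\exp(O(r^3))$ cases. There are at most $n^{2r}$ choices of $I$ and $J$. Since $r^2+\log n=o(v^*)$, a union bound finishes the proof. Only edges between $V^*$ and possible members of $H$ were used.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Fix $A\subseteq J$ with $|A|\le v^{0.55}$, and put $V=W\setminus A$ and $X=J\setminus A$. Call an integer $t\in[-2\sqrt v,2\sqrt v]$ \emph{popular} if at least $v^{0.05}$ nodes $x\in X$ satisfy
\[
w(x,V)=t\quad\text{and}\quad w(x,[n]\setminus V)\ge0 .
\]
We claim that fewer than $\sqrt v/2$ values are unpopular, except with probability $\exp(-\Omega(v^{0.6}))$.

If more than half of the nodes of $X$ have $|w(x,X)|>\sqrt v$, then the sum of $w(x,X)$ over some subset of $X$ has absolute value at least $|X|\sqrt v/4$. By Hoeffding's inequality, this has probability at most $2^{|X|}\exp(-\Omega(v))$. Condition on edges inside $X$ for which it does not happen.

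The variables $w(x,V\setminus X)$ and $w(x,[n]\setminus V)$, for $x\in X$, are independent and symmetric. The former take each integer value in $[-3\sqrt v,3\sqrt v]$ with probability $\Omega(v^{-1/2})$. Hence a fixed set of $\lceil\sqrt v/2\rceil$ values receives $\Omega(v^{0.6})$ qualifying nodes, except with probability $\exp(-\Omega(v^{0.6}))$. It then contains a popular value. There are $2^{O(\sqrt v)}$ such sets, which proves the claim.

There are $\exp(O(v^{0.55}\log v))$ choices of $A$, so w.o.p.\ the claim holds for all of them. Also, w.o.p., any two disjoint subsets of $J$ of size $k=\lfloor v^{0.05}/2\rfloor$ are joined by a pair of weight zero. Indeed, this fails with probability at most $v^{2k}2^{-k^2}$.

Every integer $t$ with $|t|\le\sqrt v$ is now a sum of two popular values, by the pigeonhole principle. So there are $x,y\in X$ with $w(x,y)=0$, both of nonnegative weight to $[n]\setminus V$, such that
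\[
s(V)-s(V\setminus\{x,y\})=w(x,V)+w(y,V)=t .
\]
By Lemma~\ref{lem:sat}(a), moving $x$ and $y$ to the complement keeps it saturated if it was. Start from $A=\emptyset$, and at each move reduce $|s(V)|$ by $\min\{|s(V)|,\lfloor\sqrt v\rfloor\}$. The surplus reaches zero after $O(v^{0.54})$ moves, so $|A|\le v^{0.55}$ throughout.
\end{proof}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

Each assertion is a full-rank condition, so one specialization suffices for each.

\paragraph{Part (a).}
By (G3), the $\beta_k$ can be specialized to distinct unit vectors with indices outside $I$. After enlarging $I$, we may thus assume that $J=\emptyset$. Again by (G3), give each $h\in I$ two children outside $I\cup D_j\cup D_{j'}$, all distinct. Set the other off-diagonal entries of $\Theta$ to zero.

The problem splits into isolated nodes and stars on three nodes. In a star, let $d$ be the loop weight of the root $h$. Let $x_u$ be the loop weight of a leaf $u$, and $b_u$ the weight of $h\to u$. The $u$-entries of $a_h$ and $e_hM$ are $-b_u$ and $\sigma_{hh}b_u/(1-dx_u)$. So $e_h$, $a_h$ and $e_hM$ are independent for generic values.

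\paragraph{Part (b).}
Each $z\in Z$ has at least $\kappa m>|Z|$ children outside $C_j\cup C_{j'}$. Choosing distinct ones exhibits a nonzero minor of $\Id-\Theta$ with row set $Z$ and columns outside $C_j\cup C_{j'}$. This proves (b). The same argument, applied to $Z\setminus\{i\}$, gives the following for each $i\in H$:
\begin{equation}\label{eq:own}
\text{a vector of $\cZ$ supported on the children of $i$ lies in $\C a_i$, and is zero if $i\notin Z$.}
\end{equation}

\paragraph{Diagonal scalings.}
We next prove a claim needed for (c). \emph{For generic $(\Theta,\omega)$, let $\Delta$ and $\Delta'$ be diagonal, with $\Delta'$ supported on $Z$, and let}
\begin{equation}\label{eq:scal}
\dot\Theta=(\Id-\Theta)\Delta+\Delta'(\Id-\Theta).
\end{equation}
\emph{If $(\dot\Theta,\dot\omega)\in\cK$, then $\Delta=\Delta'=0$ and $\dot\omega=0$.}

We specialize $\Theta$ to a spanning forest of stars. By (G3) and random sampling, there is $Z_1\subseteq H\setminus Z$ of size at most $\kappa m/50$ in which every node has $\Omega(m)$ parents. The roots are the nodes of $Z\cup Z_1$. By (G2) and (G3), we can greedily give each root seven of its children as leaves, with no two of the seven adjacent in $T$. Attach each remaining node $u$ to a parent in $Z_1$ whose first leaf is not a $T$-neighbor of $u$. Only $o(m)$ roots are excluded, so this is possible.

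In the star with root $z$, let the loop weights be $d$ and $x_u$, and give $z\to u$ the weight $b(1-x_u)$. Take all values generic. The variation \eqref{eq:scal} preserves this form, with
\[
\dot x_u=(1-x_u)\Delta_{uu},\qquad \dot d=(1-d)(\Delta_{zz}+\Delta'_{zz}),\qquad \dot b=-b\Delta'_{zz}.
\]
Put
\[
p_u=\frac{1+x_u}{1-x_u},\qquad \mu=\frac{1-d}{1+d},\qquad \theta=\frac{\omega b^2}{1-d^2},\qquad y_u=\theta\,\frac{p_u+\mu}{\mu p_u+1}.
\]
For distinct leaves $u$ and $u'$,
\begin{equation}\label{eq:leaf}
\sigma_{uu'}=\theta(1-x_u)(1-x_{u'})\sum_{i,i'\ge0}x_u^ix_{u'}^{i'}d^{|i-i'|}=\frac{y_u+y_{u'}}{p_u+p_{u'}} .
\end{equation}
Let $\pi_u=(p_u,y_u)$ and $\Gamma_{uu'}=\det(\dot\pi_u+\dot\pi_{u'},\,\pi_u+\pi_{u'})$, for the first seven leaves. By \eqref{eq:leaf} and the hypothesis, $\Gamma$ is diagonal.

Expanding the determinant shows that $\sum_{u,u'}\xi_u\xi'_{u'}\Gamma_{uu'}=0$ for any two affine dependencies $\xi,\xi'$ of the points $\pi_u$. These points lie on a smooth conic, so no three are collinear. For each $u$ there are thus two dependencies, on four points each, whose supports meet exactly in $u$. Hence $\Gamma_{uu}=0$, that is, $\dot\pi_u=\lambda_u\pi_u$. The off-diagonal equations become $(\lambda_u-\lambda_{u'})\det(\pi_u,\pi_{u'})=0$. So all the $\lambda_u$ equal one number $\lambda$.

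The logarithmic derivative of $y_u$ now gives
\[
\lambda=\frac{\dot\theta}{\theta}+\frac{\lambda p+\dot\mu}{p+\mu}-\frac{(\dot\mu+\lambda\mu)p}{\mu p+1}
\]
at seven values of $p$, hence identically. The two poles give $\dot\mu=\lambda\mu$ and $\dot\mu=-\lambda\mu$. So $\lambda=\dot\mu=\dot\theta=0$. Thus $\dot d=0$, and $\dot x_u=0$ for the first seven leaves. For any other leaf, its covariance \eqref{eq:leaf} with the first leaf is a nonconstant function of $p_u$, so again $\dot x_u=0$.

A root in $Z_1$ has $\dot b=0$, and then $\dot\theta=0$ gives $\dot\omega=0$. It follows that $\dot b=0$ at every root. This proves the claim.

\paragraph{Part (c).}
Apply (S2) to $1\times1$ matrices. For $h\ne h'$, at least $v/10$ nodes $j$ have $h\in C_j$ and $h'\notin C_j$. A greedy choice therefore gives disjoint sets $V_h\subseteq V$ of size $O(\ell)$ with $\bigcap_{j\in V_h}C_j=\{h\}$. Let $V'$ be their union. Keep $(\Theta,\omega)$ generic, and specialize $\beta_j=e_h$ for $j\in V_h$.

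The hypothesis of (c) says that $\dot\beta_j+e_hF\dot\Theta\in\cZ$ for all $j\in V_h$. By (b), these $\dot\beta_j$ are all equal, so they lie in $\C e_h$. Hence there is a diagonal matrix $\Delta$ such that the rows of $F\dot\Theta-\Delta$ lie in $\cZ$. The rows of $\dot\Theta-(\Id-\Theta)\Delta$ then lie in $\cZ$ too, and this matrix is supported on $G[H]$. By \eqref{eq:own}, $\dot\Theta$ has the form \eqref{eq:scal}. The claim gives $\dot\Theta=0$ and $\dot\omega=0$. \qed

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

We apply the second moment method to the number $\nu$ of frames satisfying (F1) and (F2), in a random graph conditioned on $E_G=E$.

Consider two frames with $|V_a\cap V'_b|=n/k^2\pm n^{0.9}$ for all $a,b\ge1$. All but a proportion $\exp(-n^{\Omega(1)})$ of the pairs of frames are of this kind. Before conditioning, expose the edges that meet $V_0\cup V_0'$. By the central limit theorem, the probability of (F1) tends to a constant $p_1>0$. If $V_0\cap V_0'=\emptyset$, the probability that (F1) holds for both frames tends to $p_1^2$, since the two conditions share only nine pairs of nodes. W.o.p.\ the exposed edges change $s([n])$ and each sum in (F2) by $O(n^{0.55})$.

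Each frame divides the remaining pairs of nodes into $L=\binom{k+1}2$ classes, according to the parts of their endpoints. Let $c_i$ be the limiting proportion of class $i$. The cell of pairs lying in class $i$ of the first frame and class $i'$ of the second has proportion $c_ic_{i'}+o(1)$. The weights of the $L^2$ cells are independent centered binomial variables, with variances of order $n^2$.

Condition (F2) prescribes $L-1$ class sums for each frame, and $E_G=E$ prescribes the total. The map from the cell weights to these $2L-1$ sums is onto $\mathbb Z^{2L-1}$, and all prescribed values are $O(n)$. By the local limit theorem, their joint probability is $1+o(1)$ times the corresponding Gaussian density. Shifts of size $o(n)$ do not affect this estimate.

In the Gaussian limit, the covariance of two class sums from different frames, given the total, is proportional to $c_ic_{i'}-c_ic_{i'}=0$. Therefore, given $E_G=E$, condition (F2) has probability $p_2=\Theta(n^{1-L})$ for one frame and $(1+o(1))p_2^2$ for both. The Gaussian estimates do not depend on the exposed edges, so one frame is counted by $\nu$ with probability $(1+o(1))p_1p_2$.

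Two frames as above are both counted with probability $(1+o(1))(p_1p_2)^2$ if their triples are disjoint. The triples meet for a proportion $O(1/n)$ of the pairs, and then the probability is $O(p_2^2)$. All remaining pairs and exceptional events are negligible, because $p_2$ and $\Pr(E_G=E)$ are only polynomially small. Hence $\mathbb E\nu^2=(1+o(1))(\mathbb E\nu)^2$, and $\nu\ge\mathbb E\nu/2$ with probability $1-o(1)$.

Finally, a fixed frame satisfies (F3) w.o.p. This follows from Proposition~\ref{prop:random}(a) applied to each $G[V_a]$, Hoeffding's inequality and Lemma~\ref{lem:spread}. So the expected number of frames violating (F3) is $o(\mathbb E\nu)$, even after conditioning. By Markov's inequality, a good frame exists with probability $1-o(1)$. \qed

\end{document}
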